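\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}
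\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\propref}[1]{Proposition~\ref{#1}}

\title{Which Problems are Hardest for SGD, under Any Sampling Scheme?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic gradient descent (SGD) on smooth and strongly convex finite sums with a constant condition number, when the indices and step sizes form an arbitrary random sequence that is independent of the data. Tight bounds in this setting have so far been derived one sampling scheme at a time. We give a general formula for the worst-case error of the last iterate, and identify the problems that attain it. Under Lipschitz Hessians, for every scheme that begins with a random shuffle, no problem in any dimension is harder than a quadratic in \emph{two} variables, whatever the subsequent order and step sizes. If the scheme samples without replacement at a constant step size, \emph{one} variable suffices. This proves a conjecture of Safran and Shamir for all such schemes (with no condition on the Hessians, it is known to be false). For deterministic schemes, the same holds up to a logarithmic factor. We also show where the reduction stops: some schemes have error $\tilde{\Ocal}(1/T^3)$ after $T$ steps on all univariate quadratics but $\Omega(1/T^2)$ on bivariate ones, and for random schemes with no initial shuffle, dimension $d$ can cost a factor of order $d$, and no more. Finally, with no condition on the Hessians, the worst case is two-dimensional for every scheme.
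\end{abstract}

\section{Introduction}

Our subject is the minimization of a strongly convex finite sum
\[
F(\bx)~=~\frac1n\sum_{i=1}^n f_i(\bx)~,\qquad \bx\in\reals^d~,
\]
by $T$ steps of stochastic gradient descent,
\begin{equation}\label{eq:sgd}
\bx_t~=~\bx_{t-1}-\eta_t\nabla f_{i_t}(\bx_{t-1})~.
\end{equation}
We call the rule that generates the indices $i_t$ and step sizes $\eta_t$ a \emph{scheme}. Apart from sampling with replacement, the best-studied schemes make $k=T/n$ passes (epochs) over the data. They use a fresh random permutation in each pass (random reshuffling), one random permutation throughout (single shuffling), or the stored order (incremental gradient). Many others are in use. Data loaders shuffle shards, draw from buffers or rotate among a few shuffled copies, and they do so under a variety of step size schedules.

Safran and Shamir \cite{safran2020} proved lower bounds for the three classical schemes with a constant step size: $1/(nk)^2+1/nk^3$ for random reshuffling, $1/nk^2$ for single shuffling, and $1/k^2$ for incremental gradient. Their hard instances are built from univariate quadratics. They conjectured that this reflects a general principle, namely that the optimal rate of a without-replacement scheme on univariate quadratics is also its optimal rate on general strongly convex functions. Such a principle would reduce the analysis of any proposed ordering to a scalar linear recursion.

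What is known about it concerns individual schemes. For single shuffling and incremental gradient, matching upper bounds hold \cite{ahn2020,mishchenko2020}. For random reshuffling, the conjecture is false as stated, since Rajput et al.\ \cite{rajput2020} obtained an $\Omega(1/nk^2)$ bound from a function with a discontinuous Hessian. The predicted rate does hold for multivariate quadratics \cite{rajput2020,ahn2020}, and Li \cite{li2026} recently extended it to Lipschitz Hessians. Upper bounds for reversed orders on quadratics appear in \cite{rajput2022}. For general orders, there are upper bounds in terms of partial sums of gradient errors \cite{lu2022,mohtashami2022,koloskova2024}. These do not come with a lower bound for each order, and they do not capture the cancellations that separate reshuffling from single shuffling. There are also lower bounds for the \emph{best} sequence of permutations \cite{rajput2022,cha2023}. All the lower bounds above assume a constant step size, a limitation pointed out in \cite{safran2020,ahn2020} and in the recent survey \cite{survey}. Worst-case formulas for general schedules are available for unbiased gradient noise \cite{grimmer2026}, but we know of none for dependent sampling.

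\begin{table}[t]
\begin{center}
\def\arraystretch{1.4}
\begin{tabular}{|l||c|c|c|}
\hline
& Shuffled scheme & Deterministic scheme & Any scheme\\\hline\hline
Lipschitz Hessians, $\reals^d$ vs.\ quadratics on $\reals^2$ & $1$ & $\log T$ & $d$ (tight)\\\hline
Lipschitz gradients, $\reals^d$ vs.\ $\reals^2$ & $1$ & $1$ & $1$\\\hline
\end{tabular}
\end{center}
\caption{Our bounds on the factor by which the worst-case optimization error in $\reals^d$ can exceed that on the low-dimensional class, for arbitrary step size schedules. Constants, and a constant factor in the condition number, are ignored. For without-replacement schemes with a constant step size, $\reals^2$ can be replaced by $\reals$ in the first row. For general schemes it cannot.}
\label{table:results}
\end{table}

Here we treat all schemes together. The results, summarized in Table \ref{table:results}, are the following:
\begin{itemize}
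\item In \secref{sec:lower}, we associate with each scheme a rate, computed from weighted first and second order sums of its index sequence. We show that it is always a lower bound on the error, already in two dimensions.
\item In \secref{sec:upper}, we prove matching upper bounds in any dimension, up to the factors in the table. In particular, under Lipschitz Hessians, the conjecture of \cite{safran2020} holds for every shuffled without-replacement scheme with a constant step size. With two variables instead of one, it holds for every shuffled scheme whatsoever.
\item In \secref{sec:limits}, we show that neither the second variable nor the initial shuffle can be dispensed with.
\item In \secref{sec:examples}, we illustrate the formula by finding the error as a function of the number of reshuffles, and of the number of random data accesses per epoch.
\end{itemize}

\section{Preliminaries}

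Fix $n\geq2$ and $L\geq 2$. We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_F$ for the Frobenius norm, and $\norm{X}=(\E|X|^2)^{1/2}$. The symbols $\lesssim,\gtrsim,\asymp,\Ocal(\cdot)$ hide constants that depend only on $L$. A function has \emph{curvature in $[\lambda,\lambda']$} if it is $\lambda$-strongly convex with a $\lambda'$-Lipschitz gradient.

A \emph{scheme} is a random sequence $(i_t,\eta_t)_{t=1}^T$ in $[n]\times[0,1/(2L)]$, whose law does not depend on the functions. It is \emph{shuffled} if this law is invariant under relabeling the indices. Equivalently, the data is first permuted uniformly at random, and anything may be done afterwards. It is \emph{standard} if $T=nk$, each of the $k$ epochs is a permutation of $[n]$, and all $\eta_t$ equal a fixed $\eta>0$. The permutations may be arbitrarily dependent.

\begin{assumption}\label{assumption}
Each $f_i:\reals^d\to\reals$ has curvature in $[1,L]$. The minimizer $\bx^*$ of $F$ satisfies $|\bx_0-\bx^*|\leq1$ and $|\nabla f_i(\bx^*)|\leq 1$ for all $i$.
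\end{assumption}

Other values of these parameters reduce to the above by rescaling. Let $\Fcal^d_0$ be the class of problems satisfying Assumption \ref{assumption}. For $\alpha\in(0,1]$, let $\Fcal_\alpha^d$ be the subclass in which $|\nabla^2f_i(\bx)-\nabla^2f_i(\by)|\leq L|\bx-\by|^\alpha$, and let $\Qcal^d$ be the subclass of quadratics. The classes $\Fcal^d_{\alpha,*}$ and $\Qcal^d_*$ are defined in the same way with curvature in $[1/K,KL]$, where $K\geq32$ is a universal constant. For a given scheme and a class $\mathcal{C}$, we study
\[
\Err(\mathcal{C})~=~\sup_{\mathcal{C}}\,\norm{\bx_T-\bx^*}~.
\]
Its square is the worst-case value of $\E[F(\bx_T)-F(\bx^*)]$, up to constants.

\begin{remark}[Condition Number]\label{remark:cond}
As in \cite{safran2020}, we regard the condition number as a constant. Its precise effect on specific schemes is studied in \cite{safran2021,cha2023}, and we do not recover those results. Our lower bounds use the starred classes. After rescaling, a starred class falls under Assumption \ref{assumption} with $L$ multiplied, and the step sizes divided, by universal constants. The lower bounds do not exploit instability: in each of them, step size times curvature is at most $1$.
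\end{remark}

\begin{remark}[Convexity of the Components]\label{remark:convex}
An arbitrary scheme may use a single $f_i$ for a long time, which is why we ask each $f_i$ to be strongly convex. For standard schemes with $\eta n\leq1/(4L^2)$, our upper bounds only need $F$ to be $1$-strongly convex, and the $f_i$ may be non-convex with $L$-Lipschitz gradients (see \lemref{lem:stable}).
\end{remark}

\begin{remark}[Scope]
We do not treat data-dependent orders or averaged iterates. For the latter, one should not expect a reduction to quadratics: averaged with-replacement SGD with a constant step size converges on quadratics, but is biased on other functions \cite{dieuleveut2020}.
\end{remark}

\section{Lower Bounds for Any Scheme}\label{sec:lower}

We first define the rate of a scheme. For a number (or matrix) $\nu$, let
\[
P_{s,t}(\nu)=\prod_{s<r\leq t}(1-\eta_r\nu)~,\qquad P_t(\nu)=P_{t,T}(\nu)~,\qquad w_t=\eta_tP_t(\tfrac14)~,\qquad q=\sum_{t=1}^T\eta_tw_t~.
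\]
The weights $w_t$ sum to at most $4$, and they discount the steps that the algorithm has forgotten by time $T$. Let $\bar e_t\in\reals^n$ be the indicator vector of $i_t$ minus $(\frac1n,\ldots,\frac1n)$, and set
\[
\zeta_t^\nu=\sum_{s\leq t}\eta_sP_{s,t}(\nu)\,\bar e_s~,\qquad \zeta_t=\zeta_t^1~,\qquad M^\nu=\sum_{t=1}^T\eta_tP_t(\nu)\,\bar e_t\,\zeta_{t-1}^\top~.
\]
For a family $b=(b_1,\ldots,b_n)$ of numbers, vectors or matrices, write $\zeta_t^\nu(b)=\sum_j\zeta^\nu_{t,j}b_j$. We call $b$ \emph{centered} if $\sum_jb_j=0$. For centered numbers, $\zeta^\nu_t(b)$ is just the $t$-th SGD iterate on $f_i(x)=\frac\nu2x^2-b_ix$ started at $0$, which is the basic construction of \cite{safran2020}. Finally, let $Z_p(b)=\sum_tw_t|\zeta_{t-1}(b)|^p$, and
\[
N=\norm{P_0(\tfrac14)}+\sup\norm{\zeta_T^\nu(b)}~,\qquad
B=\norm{q}+\sup\norm{a^\top M^\nu b}~,\qquad
W_p=\sup\norm{Z_p(b)}~,
\]
where the suprema are over $\nu\in[1,L]$ and $a,b\in[-1,1]^n$. The term $N$ measures what remains of the initial error, and how unevenly the functions are weighted at the end. The term $B$ measures the effect of the order within pairs of functions, and $W_p$ measures how far the iterates wander along the way. The \emph{rate} of the scheme is
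\[
R_0=N+W_1~,\qquad R_\alpha=N+B+W_{1+\alpha}\quad(0<\alpha\leq1)~.
\]

\begin{theorem}\label{thm:lower}
For every scheme and every $\alpha\in[0,1]$,
\[
\Err(\Fcal^2_{\alpha,*})\gtrsim R_\alpha\qquad\text{and}\qquad\Err(\Qcal_*^2)\gtrsim R_1\geq\frac1{4T}~.
\]
If the scheme is standard, then also $\Err(\Qcal^1_*)\gtrsim R_1$.
\end{theorem}

The proof appears in \secref{sec:prooflower}. Earlier lower bounds compute the bias accumulated during an epoch. This is not available here, since there may be no epochs, and the scheme may be designed to cancel any given bias. Instead, we construct a bivariate quadratic whose gradient noise is tangent to a family of hyperbolas. The remaining part of the dynamics pushes the iterate across these hyperbolas by a sum of squares, which no order can cancel. Positivity plays a similar role in the order barrier for splitting methods \cite{sheng1989}. For $\alpha<1$, we use a two-dimensional version of the idea, due to \cite{rajput2020}, that a kink in the gradient turns oscillation into drift.

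\section{Matching Upper Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every scheme and every $d$, we have $\Err(\Fcal_0^d)\lesssim R_0$. For $\alpha\in(0,1]$,
\[
\Err(\Fcal_\alpha^d)^2~\lesssim~\Lambda\cdot R_\alpha^2~,\qquad\text{where}\quad
\Lambda=\begin{cases}1&\text{if the scheme is shuffled,}\\ \log(2T)&\text{if it is deterministic,}\\ d&\text{for any scheme.}\end{cases}
\]
\end{theorem}

Combining the two theorems gives our main conclusion.

\begin{corollary}\label{cor:main}
For every shuffled scheme, $\sup_d\Err(\Fcal_1^d)\lesssim\Err(\Qcal^2_*)$. If the scheme is also standard, then
\[
\Err(\Qcal^1)~\leq~\sup_d\Err(\Fcal^d_1)~\lesssim~\Err(\Qcal^1_*)~.
\]
For deterministic schemes, the same holds with an extra factor $\sqrt{\log(2T)}$. For every scheme, $\sup_d\Err(\Fcal_0^d)\lesssim\Err(\Fcal^2_{0,*})$.
\end{corollary}

Thus, suppose that a shuffled without-replacement ordering attains some rate in $n,k$ on univariate quadratics, for each fixed condition number and a suitable constant step size. By Remark \ref{remark:cond}, it attains the same rate on all problems with Lipschitz Hessians, in all dimensions, without even a logarithmic loss.

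The formula for $R_0$ also shows how to repair the conjecture when the Hessians are arbitrary. Univariate quadratics still determine the rate, provided that we add their error \emph{along the trajectory}, $W_1$, to their error at its end.

The proof of \thmref{thm:upper} appears in \secref{sec:proofupper}. We expand the iterates around a linear process, as is common in stochastic approximation \cite{aguech2000}, and keep two levels of iterated sums, as in rough path theory \cite{lyons1998}. The main point is that all higher levels together are bounded by quantities that \thmref{thm:lower} has shown to be unavoidable. Grothendieck's inequality then replaces vectors by scalars. No commutativity or matrix AM-GM inequality is needed.

\section{Limits of the Reduction}\label{sec:limits}

Both hypotheses in Corollary \ref{cor:main} are needed.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
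\item[(a)] For $n=2$ and all large $T$, there is a scheme with a constant step size, which can be taken to be deterministic or shuffled, such that
\[
\Err(\Qcal^1_*)^2\lesssim\frac{\log^3T}{T^3}\qquad\text{whereas}\qquad\Err(\Qcal_*^2)^2\gtrsim\frac1{T^2}~.
\]
\item[(b)] For every even $d$, there is a standard scheme (for some $n,k,\eta$) such that
\[
\Err(\Qcal^d)^2~\gtrsim~ d\cdot\Err(\Qcal^2_*)^2~.
\]
\end{enumerate}
\end{theorem}

The order in part (a) is deliberately unbalanced. It imitates the second moment of a random walk, and thereby inherits the unbiasedness that with-replacement sampling enjoys on quadratics, without its variance. Part (b) shows that the conjecture of \cite{safran2020} fails for general random without-replacement schemes even on quadratics, and that the factor $d$ in \thmref{thm:upper} is optimal. It uses a random trilinear form, in the manner of Varopoulos \cite{varopoulos1974}. We do not know whether the logarithm in the deterministic case is necessary.

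\section{Rates for Specific Schemes}\label{sec:examples}

For shuffled standard schemes, all terms in the rate but one turn out not to depend on the ordering.

\begin{theorem}\label{thm:standard}
For every shuffled standard scheme with $1/T\leq\eta\leq1/n$, and every $\alpha\in[0,1]$,
\[
R_\alpha^2~\asymp~(1-\eta/4)^{2T}+\sup_{\nu\in[1,L]}\E|\zeta_T^\nu|^2+\eta^2+(\eta^2n)^{1+\alpha}~.
\]
If the epochs cycle through $r\leq k$ independent uniform permutations, then $\E|\zeta_T^\nu|^2\asymp\eta^2n/r+\eta^3n^2$.
\end{theorem}

For $\alpha=1$ the last term is at most $\eta^2$. Hence the ``variance'' and ``bias'' terms that \cite{safran2020} found for random reshuffling are the only obstructions for any such scheme. With $r$ permutations and $k\geq 4L\log T$, the best $\eta\leq1/n$ gives an optimization error of
\[
\tilde\Theta\left(\frac1{(nk)^2}+\frac1{rnk^2}+\frac1{(nk^2)^{1+\alpha}}\right).
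\]
The cases $r=1$ and $r=k$ agree with the bounds of \cite{safran2020,rajput2020,li2026}. In between, under Lipschitz Hessians, the error decreases in proportion to $1/r$ until $r$ reaches about $\min\{n,k\}$.

Our second example concerns data that is stored in an arbitrary order and cannot be fully shuffled. Suppose that each epoch reads it in $m$ contiguous runs, through a buffer that holds up to $n/16$ items and releases them in any order. Then the following condition holds.

\begin{theorem}\label{thm:seeks}
Let $1/T\leq\eta\leq1/n$, and let $32m$ divide $n$. Consider a standard scheme in which every prefix of every epoch differs, as a set, in at most $n/16$ elements from a union of at most $m$ intervals of $[n]$. Then $R_0\gtrsim\eta n/\sqrt m$. Conversely, reading $m$ equal shards in uniformly random order, with no buffer, gives $R_0\lesssim(1-\eta/4)^T+\eta n/\sqrt m$.
\end{theorem}

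In this range of step sizes, the best error with $m$ random accesses per epoch is therefore $\tilde\Theta(1/mk^2)$. A buffer of this size, as used in block shuffling methods such as \cite{xu2022}, does not improve it in the worst case.

\section{Proofs}\label{sec:proofs}

We assume throughout that $\bx^*=0$. In identities about step $t$, we write $\Delta x=x_t-x_{t-1}$, and iterates with no subscript are taken at time $t-1$. Lemmas \ref{lem:filter}--\ref{lem:stable} appear in Appendix \ref{sec:technical}. We repeatedly use the elementary facts
\[
\sum_{s\leq t}\eta_s\nu P_{s,t}(\nu)=\sum_{s\leq t}\eta_s\nu P_{0,s-1}(\nu)=1-P_{0,t}(\nu)~,\qquad P_{s,t}(\tfrac12)\leq P_{s,t}(\tfrac14)^2~,
\]
and $\zeta_t=(1-\eta_t)\zeta_{t-1}+\eta_t\bar e_t$. In particular $|\zeta_t(b)|\leq2\max_j|b_j|$, so that $R_1\lesssim R_\alpha$ for $\alpha>0$. For a standard scheme, $S_t=\sum_{s\leq t}\bar e_s$ vanishes at the end of each epoch and has entries in $[-1,1]$. Summation by parts then gives, for $\nu\in[1,L]$,
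\begin{equation}\label{eq:abel}
\zeta_t^\nu=\eta S_t-\eta\sum_{s<t}\eta\nu(1-\eta\nu)^{t-s-1}S_s~,\qquad\text{hence}\qquad\max_j|\zeta^\nu_{t,j}|\leq2\eta~.
\end{equation}

\subsection{A Second-Order Expansion}

Let $\bb_i=-\nabla f_i(0)$, which is a centered family, and $g_i(\bx)=\nabla f_i(\bx)+\bb_i$. If all curvatures lie in $[\frac12,2L]$, then $\bx\mapsto\bx-\eta_tg_i(\bx)$ is $(1-\eta_t/2)$-Lipschitz and fixes $0$. Therefore, whenever $\Delta\bv=-\eta_tg_{i_t}(\bv)+\bxi_t$ for all $t>s$,
\begin{equation}\label{eq:stable}
|\bv_t|~\lesssim~P_{s,t}(\tfrac12)|\bv_s|+\sum_{s<r\leq t}P_{r,t}(\tfrac12)|\bxi_r|~.
\end{equation}
Our upper bounds use the convexity of the components only through this inequality.

Let $\bz_t=\zeta_t(\bb)$ and $\bd_t=\bx_t-\bz_t$. Then
\begin{equation}\label{eq:drec}
\Delta\bd=-\eta_tg_{i_t}(\bx)+\eta_t\bz=-\eta_tg_{i_t}(\bd)+\Ocal(\eta_t|\bz|)~.
\end{equation}
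Set $\rho_t=\sum_{s\leq t}\eta_sP_{s,t}(\frac12)|\bz_{s-1}|$. By \eqref{eq:stable} and \lemref{lem:filter}, for $p\in[1,2]$,
\begin{equation}\label{eq:d}
|\bd_t|\lesssim P_{0,t}(\tfrac12)|\bx_0|+\rho_t~,\qquad\rho_T^p+\sum_tw_t\rho_{t-1}^p\lesssim Z_p(\bb)~.
\end{equation}

Now consider quadratics, $\nabla f_i(\bx)=A_i\bx-\bb_i$, with $\bx_0=0$. Let $A=\frac1n\sum_iA_i$, and define the vector-valued polynomial
\[
\bX(\nu)=\sum_t\eta_tP_t(\nu)\big(\bb_{i_t}-(A_{i_t}-A)\bx_{t-1}\big)~.
\]
Unrolling \eqref{eq:sgd} shows that $\bx_T$ is obtained by substituting $A$ for $\nu$. In particular, $\inner{\bu,\bx_T}=\inner{\bu,\bX(\nu)}$ if $A\bu=\nu\bu$. Write $V(\bb)=|\zeta_T(\bb)|^2+Z_2(\bb)+q$. By \lemref{lem:groth}, any family of vectors of norm $\Ocal(1)$ satisfies
\begin{equation}\label{eq:V}
\norm{V(\bb)}\lesssim N+W_2+\norm{q}~.
\end{equation}

\begin{lemma}\label{lem:expansion}
Suppose that $\bx_0=0$, $|\bb_i|\leq1$, $|A_i|\leq2L$, and that \eqref{eq:stable} holds. Let $\bu$ be a unit vector, $\ba_i=(A_i-A)\bu$ and $\nu\in[1,L]$. Then for every realization of the scheme,
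\[
\inner{\bu,\bX(\nu)}=\inner{\bu,\zeta_T^\nu(\bb)}-\sum_{i,j}M^\nu_{ij}\inner{\ba_i,\bb_j}+\Ocal\big(V(\ba)+V(\bb)\big)~.
\]
\end{lemma}
\begin{proof}
Substituting $\bx_{t-1}=\bz_{t-1}+\bd_{t-1}$ gives the two main terms, minus $\sum_t\eta_tP_t(\nu)\inner{\ba_{i_t},\bd_{t-1}}$. To bound this sum, let $\by_t=\zeta_t(\ba)$ and $J_t=P_t(\nu)\inner{\by_t,\bd_t}$. Since $\by_t=(1-\eta_t)\by_{t-1}+\eta_t\ba_{i_t}$,
\[
\Delta J=P_t(\nu)\Big(\eta_t\inner{\ba_{i_t},\bd_{t-1}}+\eta_t(\nu-1)\inner{\by_{t-1},\bd_{t-1}}+\inner{\by_t,\Delta\bd}\Big)~.
\]
Summing over $t$ and using Eqs.~(\ref{eq:drec}) and (\ref{eq:d}), the sum in question is at most a constant times
\[
|\by_T|\rho_T+\sum_tw_t\big(|\by_{t-1}|+|\by_t|\big)\big(\rho_{t-1}+|\bz_{t-1}|\big)
\]
in absolute value. We have $|\by_t|\leq|\by_{t-1}|+\Ocal(\eta_t)$ and $\sum_tw_t\eta_t^2\leq q$. The claim follows from $2xy\leq x^2+y^2$ and \eqref{eq:d} with $p=2$.
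\end{proof}

\subsection{Proof of \thmref{thm:lower}}\label{sec:prooflower}

Centering and halving $a,b\in[-1,1]^n$ keeps them in the cube, and changes the quantities in $N,B,W_p$ by constant factors. We therefore take them to be centered. All constructions start at $0$ unless stated otherwise. The theorem rests on three propositions.

\begin{proposition}\label{prop:holder}
For every scheme and $\alpha\in[0,1]$, $\Err(\Fcal^2_{\alpha,*})\gtrsim W_{1+\alpha}$.
\end{proposition}
\begin{proposition}\label{prop:plane}
For every scheme, $\Err(\Qcal^2_*)\gtrsim W_2+\norm{q}$.
\end{proposition}
\begin{proposition}\label{prop:line}
For every standard scheme, $\Err(\Qcal^1_*)\gtrsim W_2+q$.
\end{proposition}

To deduce the theorem, note that $f_i(x)=x^2/8$ with $x_0=1$, and $f_i(x)=\frac\nu2x^2-b_ix$, show that $\Err(\Qcal^1_*)\gtrsim N$. Next, for $f_i(x)=\frac12(\nu+\frac{a_i}2)x^2-b_ix$, \lemref{lem:expansion} gives
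\[
x_T=\zeta_T^\nu(b)-\tfrac12a^\top M^\nu b+\Ocal(V(a)+V(b))~.
\]
By \eqref{eq:V}, it follows that $B\lesssim\Err(\Qcal^1_*)+W_2+\norm{q}$. Since $\Err(\Qcal^1_*)\leq\Err(\Qcal^2_*)\leq\Err(\Fcal^2_{\alpha,*})$, the propositions now give all the bounds on $\Err$.

It remains to check that $R_1\geq1/(4T)$. Write $P_t=P_t(\frac14)$, so that $\sqrt{P_t}-\sqrt{P_{t-1}}\leq\frac{\eta_t}4\sqrt{P_t}$. If $P_0\leq\frac14$, then $\sum_t\eta_t\sqrt{P_t}\geq2$, and $q\geq4/T$ by Cauchy-Schwarz. Hence $P_0+q\geq1/(4T)$ always.

In the proofs of the propositions, all constants are universal. We use two devices. First, suppose that $u_0=0$ and $\Delta u=\eta_t(b_{i_t}+\xi_t)$, where $|u_{t-1}|+|\xi_t|\lesssim\gamma_t$. Then
\begin{equation}\label{eq:transfer}
Z_p(b)\lesssim\sum_tw_t\gamma_t^p\qquad(1\leq p\leq2)~.
\end{equation}
This follows from \lemref{lem:filter}, because $\zeta_t(b)-u_t=(1-\eta_t)(\zeta_{t-1}(b)-u_{t-1})-\eta_t(u_{t-1}+\xi_t)$. Second, let $b^\circ$ be a vector of independent uniform signs, centered and halved. It satisfies $\E(b_i^\circ)^2\geq\frac18$, and $\E_{b^\circ}\zeta_t^\nu(b^\circ)^2=\frac14|\zeta_t^\nu|^2$.

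\subsubsection{Proof of \propref{prop:holder}}

Let $p=1+\alpha$ and $\bx=(u,v)$. Fix a smooth, compactly supported $\chi$ that equals $1$ on $\{|\bx|\leq9\}$, and let
\[
f_i(\bx)=\tfrac18|\bx|^2-b_iu-\theta\psi(\bx)~,\qquad\psi(\bx)=v|\bx|^p\chi(\bx)~.
\]
Away from the origin, the second and third derivatives of $\psi$ are $\Ocal(|\bx|^\alpha)$ and $\Ocal(|\bx|^{\alpha-1})$. Thus $\nabla\psi$ is Lipschitz, and $\nabla^2\psi$ is $\alpha$-H\"older when $\alpha>0$, with universal constants. For a small universal $\theta>0$, the problem lies in $\Fcal^2_{\alpha,*}$ and has curvature in $[\frac18,\frac38]$. Consequently $|\bx_t|\leq8$ for all $t$. In this region $\partial_v\psi=|\bx|^p+pv^2|\bx|^{p-2}\geq|\bx|^p$, so
\[
v_t\geq(1-\eta_t/4)v_{t-1}+\theta\eta_t|\bx_{t-1}|^p~,\qquad\text{and hence}\qquad v_T\geq\theta\sum_tw_t|\bx_{t-1}|^p~.
\]
As $\Delta u=\eta_t(b_{i_t}+\Ocal(|\bx|))$, \eqref{eq:transfer} gives $Z_p(b)\lesssim|\bx_T|$.

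\subsubsection{Proof of \propref{prop:plane}}

Consider the functions
\[
f_i(u,v)=\frac{u^2}{32}+\frac{v^2}8-b_iu\Big(1+\frac v{32}\Big)~,
\]
and the potential $H=u^2-v^2-64v$. The curvature is in $[\frac1{32},\frac9{32}]$, so $|\bx_t|\leq32$ and $H_T\lesssim|\bx_T|$. The updates are
\[
\Delta u=\eta_t\Big(b_{i_t}\Big(1+\frac v{32}\Big)-\frac u{16}\Big)~,\qquad\Delta v=\eta_t\Big(\frac{b_{i_t}u}{32}-\frac v4\Big)~.
\]
In $2u\Delta u-(2v+64)\Delta v$, the terms that contain $b_{i_t}$ cancel. This leaves the exact identity
\[
H_t=\Big(1-\frac{\eta_t}4\Big)H_{t-1}+\eta_t\Big(\frac{u^2}8+\frac{v^2}4\Big)+(\Delta u)^2-(\Delta v)^2~.
\]
Since $\eta_t\leq\frac14$, we have $(\Delta v)^2\leq\eta_t(u^2/2048+v^2/32)$. Therefore,
\[
\frac1{10}\sum_tw_t|\bx_{t-1}|^2+\sum_tP_t(\tfrac14)(u_t-u_{t-1})^2~\leq~H_T~\lesssim~|\bx_T|~.
\]
Now $\eta_tb_{i_t}=\Delta u+\Ocal(\eta_t|\bx|)$. Together with \eqref{eq:transfer}, this gives
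\[
Z_2(b)+\sum_t\eta_tw_tb_{i_t}^2~\lesssim~|\bx_T|
\]
for every realization of the scheme. The first term yields the bound on $W_2$. Averaging the second over $b=b^\circ$, and using Minkowski's inequality, yields the bound on $\norm{q}$.

\subsubsection{Proof of \propref{prop:line}}

We run the same realization of the scheme on two univariate problems,
\[
f_i^\pm(x)=\frac12\Big(\frac18\pm\frac{b_i}{40}\Big)x^2\mp\frac{b_i}{40}x~.
\]
Their curvature is at least $\frac1{10}$, so their iterates satisfy $|x_t^\pm|\leq\frac14$. With $y^\pm=1-x^\pm$, the updates are $\Delta x^\pm=\eta(\pm b_{i_t}y^\pm/40-x^\pm/8)$. Let $H=y^+y^--1$, so that $|H_T|\lesssim|x_T^+|+|x_T^-|$. The first-order terms in $b_{i_t}$ cancel again:
\[
\Delta H=\frac\eta8\big(x^+y^-+x^-y^+\big)+\Delta x^+\Delta x^-
=-\frac\eta8\Big(2-\frac1{y^+}\Big)H+\frac{\eta(x^+)^2}{8y^+}+\Delta x^+\Delta x^-~.
\]
As $\frac18(2-1/y^+)\in[\frac1{12},\frac14]$, there are weights $\omega_t\in[P_t(\frac14),P_t(\frac1{12})]$ such that
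\begin{equation}\label{eq:H}
H_T=\sum_t\omega_t\left(\frac{\eta(x_{t-1}^+)^2}{8y_{t-1}^+}+(x_t^+-x_{t-1}^+)(x_t^--x_{t-1}^-)\right).
\end{equation}
Here $q=4\eta(1-P_0(\frac14))$, so $\sum_t\eta^2P_t(\frac1{12})\leq3q$. Since $|\Delta x^\pm|\leq\eta$, we obtain $\sum_tw_t(x^+_{t-1})^2\lesssim|H_T|+q$. By \eqref{eq:transfer} with $u=40x^+$, it follows that $W_2\lesssim\Err(\Qcal_*^1)+q$.

It remains to prove that $q\lesssim\Err(\Qcal^1_*)$. Let $c_0$ be a small universal constant. We distinguish two cases.
\begin{itemize}
\item Suppose that $\eta n\leq c_0$. Fix the realization of the scheme, and take $b=b^\circ$. By \eqref{eq:abel}, $\E_b\zeta_t(b)^2\leq\eta^2n$. The difference $D_t=x_t^\pm\mp\zeta_t(b)/40$ satisfies $|D_t|\leq(1-\eta/10)|D_{t-1}|+\eta|\zeta_{t-1}(b)|$, so also $\E_b(x_t^\pm)^2\lesssim\eta^2n$. Moreover, for universal $c,C>0$,
\[
\Delta x^+\Delta x^-\leq-c\eta^2b_{i_t}^2+C\eta^2\big((x^+)^2+(x^-)^2\big)~.
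\]
Plugging this into \eqref{eq:H} gives $\E_bH_T\leq-(c/8-\Ocal(\eta n))q$. For small enough $c_0$, we conclude that $q\lesssim\E_b|H_T|$. Taking expectations over the scheme proves the claim.
\item Suppose that $\eta n>c_0$. Let $\nu=\min\{K,1/\eta\}$ and $\varrho=1-\eta\nu$, where we fix $K\geq32$ so that $e^{-Kc_0/2}\leq\frac15$. Then $\varrho^{n-1}\leq\frac15$. In $\zeta_T^\nu$, before centering, the last index of the last epoch has weight at least $\eta$. The first index of that epoch has weight at most $\eta(\varrho^{n-1}+\varrho^n+\varrho^{2n}+\cdots)\leq\eta/2$. Hence $|\zeta_T^\nu|\geq\eta/3$ always. The functions $\frac\nu2x^2-b_i^\circ x$ now show that $\Err(\Qcal^1_*)\gtrsim\eta\geq q/4$.
\end{itemize}

\subsection{Proof of \thmref{thm:upper}}\label{sec:proofupper}

By \eqref{eq:d} with $p=1$, we have $|\bx_T|\lesssim P_0(\frac14)+|\zeta_T(\bb)|+Z_1(\bb)$. \lemref{lem:groth} then gives $\Err(\Fcal_0^d)\lesssim R_0$.

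Let $\alpha>0$, $p=1+\alpha$ and $A_i=\nabla^2f_i(0)$. Let $\hat\bx_t$ be the iterates for the gradients $A_i\bx-\bb_i$, started at $0$. By \eqref{eq:d},
\[
|g_{i_t}(\bx_{t-1})-A_{i_t}\bx_{t-1}|\lesssim\min\{|\bx_{t-1}|,|\bx_{t-1}|^p\}\lesssim P_{0,t-1}(\tfrac12)+|\bz_{t-1}|^p+\rho_{t-1}^p~.
\]
Also, $\sum_tw_tP_{0,t-1}(\frac12)\leq2P_0(\frac14)\sum_t\eta_tP_{0,t-1}(\frac14)\leq8P_0(\frac14)$. Applying \eqref{eq:stable} for the quadratic problem to $\bx_t-\hat\bx_t$, we get
\[
|\bx_T-\hat\bx_T|\lesssim P_0(\tfrac14)+Z_p(\bb)~,
\]
and so $\norm{\bx_T-\hat\bx_T}\lesssim R_\alpha$ by \lemref{lem:groth}. It is thus enough to prove $\E|\bx_T|^2\lesssim\Lambda R_1^2$ for quadratics started at $0$.

\subsubsection{Arbitrary schemes}

By Lemmas \ref{lem:expansion} and \ref{lem:groth} and \eqref{eq:V}, for every fixed unit vector $\bu$ and $\nu\in[1,L]$,
\begin{equation}\label{eq:weak}
\norm{\inner{\bu,\bX(\nu)}}\lesssim R_1~.
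\end{equation}
Summing squares over an orthonormal eigenbasis of $A$ gives $\E|\bx_T|^2\lesssim dR_1^2$.

\subsubsection{Deterministic schemes}

Now \eqref{eq:weak} says that $|\bX(\nu)|\lesssim R_1$ on $[1,L]$. Write $\bX(\nu)=\sum_j\mathcal{T}_j(\nu)\bX_j$, where $\mathcal{T}_j$ are the Chebyshev polynomials of the interval $[1,L]$. By Parseval's identity, $\sum_j|\bX_j|^2\lesssim R_1^2$.

For complex $\nu$ within distance $\frac14$ of $[1,L]$, we have $|1-\eta_t\nu|^2=1-\eta_t(2\,\mathrm{Re}\,\nu-\eta_t|\nu|^2)\leq1-\eta_t$. Since $|\bx_t|\lesssim1$ by \eqref{eq:d}, it follows that $|\bX(\nu)|\lesssim1$ on this neighborhood. A function that is analytic and bounded by $C$ in the Bernstein ellipse with parameter $\varrho>1$ has $j$-th Chebyshev coefficient at most $2C\varrho^{-j}$ \cite[Thm.~8.1]{trefethen2013}. Applying this to each $\inner{\bu,\bX(\cdot)}$ gives $|\bX_j|\lesssim\varrho^{-j}$, where $\varrho>1$ depends only on $L$. As $|\mathcal{T}_j(A)|\leq1$, for any $m$ we have
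\[
|\bx_T|=\Big|\sum_j\mathcal{T}_j(A)\bX_j\Big|\leq\sum_j|\bX_j|\lesssim\sqrt m\,R_1+\varrho^{-m}~.
\]
Recalling that $R_1\geq1/(4T)$, we take $m\asymp\log(2T)$.

\subsubsection{Shuffled schemes}

Let $\Phi_t=(I-\eta_TA_{i_T})\cdots(I-\eta_{t+1}A_{i_{t+1}})$, so that $|\Phi_t|\lesssim P_t(\frac12)$ by \eqref{eq:stable}. Let $\bv_t=(A_{i_t}-I)\bz_{t-1}$. By \eqref{eq:drec}, $\bd_T=-\sum_t\eta_t\Phi_t\bv_t$. Hence $\bx_T=\bx'-\bx''$, where
\[
\bx'=\bz_T-\sum_t\eta_tP_t(A)\bv_t~,\qquad\bx''=\sum_t\eta_t\big(\Phi_t-P_t(A)\big)\bv_t~.
\]
Since the scheme is shuffled, we may replace $(A_i,\bb_i)$ by $(A_{\pi(i)},\bb_{\pi(i)})$ for an independent uniform permutation $\pi$. This leaves $A$ unchanged. We first fix the realization of the scheme and average over $\pi$. To average over the scheme afterwards, we use
\begin{equation}\label{eq:signs}
\norm{\zeta_T^\nu}\leq N~,\qquad\E|M^\nu|_F^2\leq B^2~,\qquad\norm{\tr M^\nu}\leq B~,\qquad\Big\|\sum_tw_t|\zeta_{t-1}|^2\Big\|\leq W_2~.
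\end{equation}
These follow by taking $a,b$ to be vectors of random signs, independent for the Frobenius norm and equal for the trace.

\paragraph{The main term.} Let $\bu$ be a unit eigenvector of $A$ with eigenvalue $\nu$, and put $v_{ij}=\inner{\bu,(A_i-A)\bb_j}$. Since $\zeta_T^\nu=\zeta_T-(\nu-1)\sum_t\eta_tP_t(\nu)\zeta_{t-1}$,
\[
\inner{\bu,\bx'}=\sum_j\zeta^\nu_{T,j}\inner{\bu,\bb_{\pi(j)}}-\sum_{i,j}M_{ij}^\nu v_{\pi(i)\pi(j)}~.
\]
The second moment of the first sum over $\pi$ equals $|\zeta_T^\nu|^2\frac1{n-1}\sum_j\inner{\bu,\bb_j}^2$. Using \lemref{lem:perm} for the second sum, and then \eqref{eq:signs},
\[
\E\inner{\bu,\bx'}^2\lesssim R_1^2\Big(\frac1n\sum_j\inner{\bu,\bb_j}^2+\frac1{n^2}\sum_{i,j}v_{ij}^2+\frac1n\sum_iv_{ii}^2\Big)~.
\]
Summed over an eigenbasis, the expression in parentheses is $\Ocal(1)$. Thus $\norm{\bx'}\lesssim R_1$.

\paragraph{The remainder.} We suppress $\pi$ in the next two displays. Let $U_s=\sum_j\zeta_{s,j}A_j$, so that $U_s-U_{s-1}=\eta_s(A_{i_s}-A-U_{s-1})$. For fixed $t$, the matrices $\Gamma_s=\Phi_s(I-U_s)P_{t,s}(A)$ satisfy
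\[
\Gamma_s-\Gamma_{s-1}=\eta_s\Phi_s\big[(I-A_{i_s})U_{s-1}+U_sA\big]P_{t,s-1}(A)~.
\]
Summing over $t<s\leq T$, we obtain
\[
\Phi_t-P_t(A)=\Phi_tU_t-U_TP_t(A)-\sum_{s>t}\eta_s\Phi_s\big[(I-A_{i_s})U_{s-1}+U_sA\big]P_{t,s-1}(A)~.
\]
In each term, we bound the factors to the left of $U$ by their operator norms. The factor $C$ to its right does not depend on $\pi$. Applying \lemref{lem:perm} with $M=\zeta_s\zeta_{t-1}^\top$, $h=i_t$ and $\bv_{ijl}=A_iC(A_l-I)\bb_j$ gives
\[
\big(\E_\pi|U_sC\bv_t|^2\big)^{1/2}\lesssim|C|\,|\zeta_s|\,|\zeta_{t-1}|~.
\]
For $s>t$, we have $P_s(\frac12)|P_{t,s-1}(A)|\leq2P_t(\frac12)\leq2P_t(\frac14)P_s(\frac14)$. Therefore,
\[
\big(\E_\pi|\bx''|^2\big)^{1/2}\lesssim\sum_tw_t|\zeta_{t-1}|\Big(|\zeta_t|+|\zeta_T|+\sum_sw_s\big(|\zeta_{s-1}|+|\zeta_s|\big)\Big)\lesssim|\zeta_T|^2+\sum_tw_t|\zeta_{t-1}|^2+q~,
\]
where we used $|\zeta_t|\leq|\zeta_{t-1}|+\eta_t$ and $\sum_tw_t\leq4$. Since $|\zeta_T|\leq1$, \eqref{eq:signs} gives $\norm{\bx''}\lesssim R_1$, which completes the proof.

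\subsection{Proof of \thmref{thm:limits}}

\subsubsection{Part (a)}

The lower bound is contained in \thmref{thm:lower}. We construct a deterministic scheme. Relabeling its two indices at random preserves the upper bound.

Let $s_0=0,s_1,s_2,\ldots$ be a walk with steps $\sigma_r=s_r-s_{r-1}=\pm1$, made of consecutive blocks $j=1,2,\ldots$. Block $j$ moves monotonically between the successive values
\[
0,~~12j,~~-12j,~~0,~~-12j,~~12j,~~0~.
\]
It has length $96j$ and starts at $r_j=48j(j-1)$, so $|s_r|\lesssim\sqrt r$. The block is symmetric about its midpoint, and the averages of $s_r^2$ and of $r$ over it are both $48j^2+\Ocal(j)$. Hence, summing over block $j$,
\begin{equation}\label{eq:block}
\sum s_r=\sum rs_r=0~,\qquad\sum(r-s_r^2)=\Ocal(j^2)~.
\end{equation}
Label the two functions by $\sigma=\pm1$, and set $i_{T+1-r}=\sigma_r$ and $\eta=2K\log(T)/T$.

Any problem in $\Qcal^1_*$ has $f_\sigma'(x)=(\mu+\theta\sigma)x-\beta\sigma$, with $\mu\pm\theta\in[1/K,KL]$ and $|\beta|\leq1$. By continuity, we may assume $\theta\neq0$. Let $\Pi_r=\prod_{l\leq r}(1-\eta(\mu+\theta\sigma_l))\leq e^{-\eta r/K}$. Then
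\[
x_T=\beta J+\Ocal(T^{-2})~,\qquad J=\sum_{r=1}^\infty\eta\sigma_r\Pi_{r-1}~.
\]
Define $\tau,\phi$ by $1-\eta(\mu\pm\theta)=e^{-\tau\mp\phi}$. Then $\tau\asymp\eta$, $|\phi|\asymp\eta|\theta|$, $\Pi_r=e^{-\tau r-\phi s_r}$ and $1-\eta\mu=e^{-\tau}\cosh\phi$. Both $\sum_{r\geq1}\eta(\mu+\theta\sigma_r)\Pi_{r-1}$ and $\sum_{r\geq0}\eta\mu(1-\eta\mu)^r$ equal $1$, so
\[
\theta J=\eta\mu\sum_{r\geq0}e^{-\tau r}\big(\cosh^r\phi-e^{-\phi s_r}\big)~.
\]
For large $T$, Taylor's theorem gives
\[
\cosh^r\phi-e^{-\phi s_r}=\phi s_r+\frac{\phi^2}2(r-s_r^2)+\Ocal\Big(\big(|\phi|^3r^{3/2}+\phi^4r^2\big)e^{\tau r/2}\Big)~.
\]
The last term contributes $\Ocal(|\theta|\sqrt\eta)$ to the sum. For the first two, we expand $e^{-\tau r}$ on each block and use \eqref{eq:block}:
\[
\Big|\sum_re^{-\tau r}s_r\Big|\lesssim\sum_j\tau^2j^4e^{-\tau r_j}\lesssim\tau^{-1/2}~,\qquad
\Big|\sum_re^{-\tau r}(r-s_r^2)\Big|\lesssim\sum_j(j^2+\tau j^4)e^{-\tau r_j}\lesssim\tau^{-3/2}~.
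\]
These also contribute $\Ocal(|\theta|\sqrt\eta)$. Thus $|J|\lesssim\eta^{3/2}$, as required.

\subsubsection{Part (b)}

Let $d=2m$. There are signs $(\epsilon_{ij})_{i,j\in\mathbb{Z}_m}$ such that
\begin{equation}\label{eq:ksz}
\frac1m\sum_{r\in\mathbb{Z}_m}\Big(\sum_i\epsilon_{i,r-i}\,a_ib_{r-i}\Big)^2\lesssim m\qquad\text{for all }a,b\in[-1,1]^m~.
\end{equation}
Indeed, choose them at random. For sign vectors $a,b$ and a unit vector $c$, Hoeffding's inequality shows that $\sum_{i,j}\epsilon_{ij}a_ib_jc_{i+j}>3m$ has probability at most $e^{-9m/2}$. A union bound over $a,b$ and a $\frac12$-net of the sphere of size $5^m$ gives \eqref{eq:ksz} for sign vectors, and convexity extends it to the cube.

Split $n=2mg$ functions into groups $G_i,G_i'$ ($i\in\mathbb{Z}_m$) of size $g$. The scheme draws $r\in\mathbb{Z}_m$ uniformly, once, and pairs $G_i$ with $G'_{r-i}$. Within the pair, $G'_{r-i}$ comes first if and only if $\epsilon_{i,r-i}=1$. Odd epochs go through the pairs in a fixed order. Even epochs reverse the order of the pairs and the order inside each group, but keep the order of the two groups in each pair.

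Consider any quadratic problem in $\Qcal^d$ or $\Qcal_*^2$, and let $h=2n\eta$ be small. Two consecutive epochs apply an affine map $\bx\mapsto(I-hA+\Ocal(h^2))\bx+\bc$. Since $\sum_t\bb_{i_t}=0$ over these epochs,
\[
\bc=-\eta^2\sum_{s<t}A_{i_t}\bb_{i_s}+\Ocal(h^3)=-\frac{\eta^2}2\sum_{s<t}\big(A_{i_t}\bb_{i_s}-A_{i_s}\bb_{i_t}\big)+\Ocal(\eta^2n+h^3)~.
\]
In the last sum, two functions contribute nothing if their relative order differs between the two epochs. This is the case unless they belong to the two groups of one pair. Writing $\bar A_i,\bar\bb_i$ and $\bar A_i',\bar\bb_i'$ for the averages over $G_i$ and $G_i'$, we get
\[
\bc=-\eta^2g^2\big(\bv_r+\Ocal(m/g+\eta gm^3)\big)~,\qquad\bv_r=\sum_i\epsilon_{i,r-i}\big(\bar A_i\bar\bb'_{r-i}-\bar A'_{r-i}\bar\bb_i\big)~.
\]
The map is a contraction, and its fixed point has norm $\asymp|\bc|/h$. Take $g$ large, then $\eta$ small, and then $k$ large and even. Uniformly over both classes, $h|\bx_T|/(\eta g)^2$ is then within constant factors of $|\bv_r|$, up to an arbitrarily small additive error.

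In two dimensions, each coordinate of $\bv_r$ is a sum of four expressions of the type in \eqref{eq:ksz}, with bounded coefficients. Hence $\E|\bv_r|^2\lesssim m$.

In $\reals^d$, take an orthonormal basis $(\be_j,\be_j')_{j\in\mathbb{Z}_m}$, and define $O_i\be_j=\epsilon_{ij}\be'_{i+j}$ and $O_i\be_j'=0$. Give the functions in $G_i$ the Hessian $\frac12(3I+O_i+O_i^\top)$ and $\bb=-\frac1m\sum_j\be_j$. Give those in $G_j'$ the Hessian $\frac32I$ and $\bb=\be_j$. The curvature is in $[1,2]$ and the $\bb$'s are centered. Moreover, $\inner{\be_r',\bv_r}=m/2$ for every $r$. Hence $\E|\bv_r|^2\geq m^2/4$, and the claim follows.

\subsection{Proof of \thmref{thm:standard}}

Since $\eta T\geq1$, we have $\sum_tw_t\asymp1$ and $q\asymp\eta$. Since $\eta n\leq1$, the weights $w_t$ within an epoch agree up to a constant factor. As in \secref{sec:proofupper}, relabeling by $\pi$ and \eqref{eq:signs} give $\sup_b\E\zeta_T^\nu(b)^2\asymp\E|\zeta_T^\nu|^2$, which determines $N$.

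Each index appears once per epoch, so $\sum_t\eta P_t(\nu)|\bar e_{t,i}|\lesssim1/n$. By \eqref{eq:abel}, $|M_{ij}^\nu|\lesssim\eta/n$. Hence $|M^\nu|_F+|\tr M^\nu|\lesssim\eta$, and \lemref{lem:perm} gives $B\asymp\eta$.

Next, \lemref{lem:perm} with $M=\zeta_t\zeta_t^\top$ gives $\E\zeta_t(b)^4\lesssim(\eta^2n)^2$, so $W_p\lesssim(\eta\sqrt n)^p$. Conversely, Khintchine's inequality gives $W_p\gtrsim\E\sum_tw_t|\zeta_{t-1}|^p$. Let $\ell=\lfloor n/2\rfloor$. At least $n/2$ indices do not occur in steps $t+1,\ldots,t+\ell$. For each of them, the corresponding entry of $\zeta_{t+\ell}-(1-\eta)^\ell\zeta_t$ equals $-(1-(1-\eta)^\ell)/n$, which has magnitude $\asymp\eta$. Thus $\max\{|\zeta_t|,|\zeta_{t+\ell}|\}\gtrsim\eta\sqrt n$. It follows that $|\zeta_{t-1}|\gtrsim\eta\sqrt n$ for at least $\ell$ steps of each epoch, so $W_p\asymp(\eta\sqrt n)^p$. This proves the formula (for $\alpha=0$, the term $\eta^2$ is absorbed by $\eta^2n$).

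With $r$ permutations, $\zeta_T^\nu=\sum_{l=0}^{r-1}c_l\xi_l$. Here the $\xi_l$ are independent uniform rearrangements of the centered version of $(\eta(1-\eta\nu)^j)_{j=0}^{n-1}$, so they have mean zero and $|\xi_l|^2\asymp\eta^4n^3$. The coefficient $c_l$ is the sum of $(1-\eta\nu)^{nj}$ over $0\leq j<k$ with $j\equiv l\pmod r$. We have $\sum_lc_l\asymp1/(\eta n)$ and $\max_lc_l\lesssim1+1/(r\eta n)$. Also, $\sum_lc_l^2$ is at least $(\sum_lc_l)^2/r$, and at least $\sum_{j<k}(1-\eta\nu)^{2nj}\asymp1/(\eta n)$. Therefore $\sum_lc_l^2\asymp1/(r\eta^2n^2)+1/(\eta n)$, which gives the second claim.

\subsection{Proof of \thmref{thm:seeks}}

Split $[n]$ into $32m$ equal intervals, which we call cells. For $c\in\reals^n$, let $|c|_\square$ be the $\ell_1$ norm of its vector of sums over cells. If $t$ is $j$ steps into an epoch, then $S_t$ is the indicator of the prefix minus $j/n$. A union of $m$ intervals contains or avoids at least $30m$ cells. Hence $|S_t|_\square\geq\frac{15}{64}n-\frac1{16}n$ for $j\in[n/4,3n/4]$. If $t'$ is at most $n/32$ steps into the same epoch, then $|S_{t'}|_\square\leq n/16$. Thus $|S_t-S_{t'}|_\square\geq7n/64$.

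Let $b$ equal an independent random sign on each cell. By the Cauchy-Schwarz and Khintchine inequalities, $\E_b|\inner{S_t-S_{t'},b}|\gtrsim n/\sqrt m$. On the other hand,
\[
\eta(S_t-S_{t'})=\zeta_t-\zeta_{t'}+\eta\sum_{t'\leq s<t}\zeta_s~.
\]
Averaging over $t,t'$ and using $\eta n\leq1$, we see that the average of $\E_b|\zeta_{s-1}(b)|$ over each epoch is $\gtrsim\eta n/\sqrt m$. The weights $w_s$ are comparable within an epoch and sum to a constant, so $W_1\gtrsim\eta n/\sqrt m$.

For the converse, fix a centered $b\in[-1,1]^n$. Up to one incomplete shard, $\inner{S_t,b}$ is the sum of a sample without replacement from $m$ centered numbers of magnitude at most $n/m$. Hence $\norm{\inner{S_t,b}}\lesssim n/\sqrt m$. By \eqref{eq:abel}, $\norm{\zeta_t^\nu(b)}\lesssim\eta n/\sqrt m$ for all $t$, which gives the bounds on $N$ and $W_1$.

\appendix

\section{Technical Lemmas}\label{sec:technical}

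\begin{lemma}\label{lem:filter}
Let $\gamma_t\geq0$, $p\in[1,2]$ and $\rho_t=\sum_{s\leq t}\eta_sP_{s,t}(\frac12)\gamma_s$. Then $\rho_T^p+\frac14\sum_tw_t\rho_{t-1}^p\leq2\sum_tw_t\gamma_t^p$.
\end{lemma}
\begin{proof}
As $\rho_t$ is a convex combination of $\rho_{t-1}$ and $2\gamma_t$, we have $\rho_t^p\leq(1-\eta_t/2)\rho_{t-1}^p+2\eta_t\gamma_t^p$. Multiplying by $P_t(\frac14)$ gives $P_t(\frac14)\rho_t^p\leq P_{t-1}(\frac14)\rho_{t-1}^p-\frac14w_t\rho_{t-1}^p+2w_t\gamma_t^p$. Now sum over $t$.
\end{proof}

\begin{lemma}\label{lem:groth}
Let $\ba,\bb$ be fixed families in the unit ball of $\reals^d$, and let $\nu\in[1,L]$ and $p\in[1,2]$. Then
\[
\norm{\zeta_T^\nu(\bb)}\lesssim N~,\qquad\norm{Z_p(\bb)}\lesssim W_p~,\qquad\Big\|\sum_{i,j}M_{ij}^\nu\inner{\ba_i,\bb_j}\Big\|\lesssim B~.
\]
\end{lemma}
\begin{proof}
We use Grothendieck's inequality in its dual form (see \cite{pisier2012}). It states that for a universal constant $K_G$, and any finite families $(\ba_i),(\bb_j)$ in the unit ball of a Hilbert space, there are jointly distributed random signs with $\inner{\ba_i,\bb_j}=K_G\E[\epsilon_i\delta_j]$ for all $i,j$. We take these signs to be independent of the scheme. The third claim then follows from Minkowski's inequality.

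For the other two, let the $\ba_i$ instead form a $\frac12$-net of the unit sphere. Then for all $c\in\reals^n$,
\[
\Big|\sum_jc_j\bb_j\Big|\leq2\max_i\sum_jc_j\inner{\ba_i,\bb_j}\leq2K_G\,\E\Big|\sum_jc_j\delta_j\Big|~.
\]
Hence $|\zeta_T^\nu(\bb)|\lesssim\E_\delta|\zeta_T^\nu(\delta)|$, and $Z_p(\bb)\lesssim\E_\delta Z_p(\delta)$ by Jensen's inequality. Apply Minkowski's inequality again.
\end{proof}

\begin{lemma}\label{lem:perm}
Let $M$ be an $n\times n$ matrix whose rows and columns sum to zero, let $h\in[n]$, and let $\pi$ be a uniform permutation of $[n]$. For vectors $\bv_{ijl}$, put $\sigma^2=\max_{i,j}\E|\bv_{\pi(i)\pi(j)\pi(h)}|^2$. Then
\[
\E\Big|\sum_{i,j}M_{ij}\bv_{\pi(i)\pi(j)\pi(h)}\Big|^2\lesssim\sigma^2\big(|M|_F^2+(\tr M)^2\big)~.
\]
\end{lemma}
\begin{proof}
The left-hand side equals $\sum M_{ij}M_{i'j'}\,c(i,j,i',j',h)$, where $|c|\leq\sigma^2$ and $c$ depends only on which of its five arguments coincide. For a partition of the five arguments, consider the indicator that they are constant on each block. By M\"obius inversion, $c$ is a linear combination of these $52$ indicators, with coefficients $\Ocal(\sigma^2)$. It thus suffices to bound $\sum M_{ij}M_{i'j'}$ under the constraints of a single partition.

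If one of $i,j,i',j'$ is a singleton, the sum vanishes. Otherwise, if $\{i,j\}$ or $\{i',j'\}$ is a block, the sum equals $(\tr M)^2$ or $M_{hh}\tr M$. In the remaining case, every block that does not contain $h$ meets both $\{i,j\}$ and $\{i',j'\}$. Then each of the pairs $(i,j)$ and $(i',j')$ determines the other, and Cauchy-Schwarz bounds the sum by $|M|_F^2$.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose that $F$ is $1$-strongly convex, each $f_i$ has an $L$-Lipschitz gradient, and the scheme is standard with $\eta n\leq1/(4L^2)$. Then \eqref{eq:stable} holds. If the $f_i$ are twice differentiable, it also holds for their second-order Taylor polynomials at $0$.
\end{lemma}
\begin{proof}
Let $h=\eta n$. Consider at most $n$ consecutive steps that start from $\bv$, and let $\Xi$ be the sum of $|\bxi_t|$ over them. The largest displacement $D$ during these steps satisfies $D\leq hL(|\bv|+D)+\Xi$, so $D\leq2(hL|\bv|+\Xi)$. A full epoch therefore ends within distance $hLD+\Xi\leq2h^2L^2|\bv|+2\Xi$ of $\bv-h\nabla F(\bv)$. The latter has norm at most $(1-h)|\bv|$, so the endpoint has norm at most $(1-h/2)|\bv|+2\Xi\leq(1-\eta/2)^n|\bv|+2\Xi$. Iterating this gives \eqref{eq:stable}, since $(1-\eta/2)^n\geq\frac12$ and the two incomplete epochs cost only a constant factor. The Taylor polynomials satisfy the same hypotheses.
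\end{proof}

\end{document}
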